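# Local Optimality Is Nearly Minimax for Smooth Convex Discrete Optimization via Simulation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally convergent algorithms such as COMPASS settle for a solution that none of its $2d$ lattice neighbors improves. We ask whether a much better guarantee is affordable. Suppose that the objective is $\mu$-strongly convex ($\mu\ge0$) with a $\beta$-Lipschitz gradient, that $\kappa=\beta/\mu>1$, and that it can be simulated only on $\{-N,\dots,N\}^d$. We give an explicit quantity $\omega$, of order $(\beta-\mu)\min\{\kappa,N\}$, such that every local minimizer is within $16d\omega$ of the global minimum. If $\min\{\kappa,N\}\ln n=o(d)$, then every algorithm that takes $n\ge2$ observations has worst-case expected gap at least $(1-o(1))d\omega$, even without noise. If also $\min\{\kappa,N\}\to\infty$, a simultaneous perturbation algorithm attains $(1+o(1))d\omega$. Its budget is polynomial in $d$, $N$, and normalized bounds on the gradient and the noise. For all budgets between a fixed polynomial in these quantities and $e^{d/64}$, the minimax gap has order $(\beta-\mu)d\min\{\kappa,N,d/\ln n\}$.

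*Subject classifications:* simulation: optimization via simulation; programming, integer: local optimality, oracle complexity.

## 1. Introduction

A simulation model can be run with seven servers or with eight, but not with seven and a half. In discrete optimization via simulation (DOvS), integrality therefore restricts the experiments we may perform as well as the decision we may choose.

Hong and Nelson (2006) argued that the sensible target for large DOvS problems is a *local minimizer*, a solution at least as good as every feasible solution at distance one. Their COMPASS algorithm converges to such solutions, and the target has since become standard. Their argument concerns cost: local optimality can be checked at $2d+1$ solutions. It does not say how much is given up in return. Could a larger neighborhood, a metamodel, or some other method deliver a much better solution at a comparable cost?

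We answer this question for smooth convex objectives on a box. One might expect a local minimizer to be easiest to beat in this case. If fractional solutions could be simulated, we could solve the continuous problem and round, losing at most $\beta d/8$. A local minimizer can be worse than that by a factor of about the condition number $\kappa$.

We show that in high dimensions this loss cannot be avoided. Let the curvature of the objective lie between $\mu$ and $\beta$, where $0\le\mu<\beta$, and let the feasible set be $\{-N,\dots,N\}^d$. Define

$$
\omega=\sum_{j=0}^{N-1}\Big(\frac{\beta-\mu}{8}-\mu j\Big)^+ . \tag{1}
$$

Then $\omega=\beta N/8$ if $\mu=0$, and $\omega\sim\beta\kappa/128$ if $\kappa\to\infty$ with $N\ge\kappa/8$. Let $R_n$ be the smallest worst-case expected optimality gap attainable with $n\ge2$ observations. Our algorithms assume independent replications and known bounds on their variance and on the gradient. "Polynomial" refers to these bounds, divided by appropriate powers of $\beta-\mu$, and to $d$ and $N$. The results are as follows.

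1. Every local minimizer has gap at most $16d\omega$. If $\min\{\kappa,N\}\ln n=o(d)$, then $R_n\ge(1-o(1))d\omega$. In this regime, no algorithm improves the guarantee of an arbitrary local minimizer by more than a factor of $16+o(1)$.
2. If also $\min\{\kappa,N\}\to\infty$ and $n$ exceeds an explicit polynomial, then $R_n\sim d\omega$. The constants $1/8$ and $1/128$ above are thus exact.
3. For $n$ between a fixed polynomial and $e^{d/64}$, $R_n$ equals $(\beta-\mu)d\min\{\kappa,N,d/\ln n\}$ up to universal constants.

We also prove a limit on certification at every objective whose curvature is bounded away from $\mu$ and $\beta$, for solutions far enough from the boundary.

The cause is aliasing. A periodic function can vanish at all integers and have positive slope at each of them. Integer experiments therefore leave every partial derivative slightly ambiguous. We show that these $d$ ambiguities can be aligned into a long descent toward a hidden solution, while preserving convexity and smoothness.

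Section 2 reviews related work. Section 3 bounds the gap of a local minimizer, and §4 proves the lower bounds. Sections 5 and 6 give the matching algorithms, and §7 concludes. The lemmas are proved in the appendix.

## 2. Background

Related work can be grouped by what it guarantees: local optimality, global optimality under discrete convexity, or bounds on oracle complexity.

Locally convergent algorithms include COMPASS, its coordinate-sampling version (Hong et al. 2010), the adaptive hyperbox algorithm (Xu et al. 2013), and R-SPLINE (Wang et al. 2013). This literature studies how to reach a local minimizer efficiently. Our question is whether the target itself can be improved.

Under multimodularity or $L^\natural$-convexity, the lattice values have a convex interpolation that can be computed locally. Lim (2012) uses this to obtain global convergence, and Zhang et al. (2023) obtain polynomial simulation costs. Zhang et al. also point out that the restriction of an ordinary convex function can have spurious local minima. Larson et al. (2021) give an exact method for such restrictions that evaluates only integer points, and they observe that certifying optimality is expensive. Gerencsér et al. (1999) introduced discrete simultaneous perturbation stochastic approximation (SPSA). Our Algorithm 1 uses the midpoint estimator of Wang and Spall (2011). What is new is its guarantee, and the fact that this guarantee is asymptotically optimal.

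Integer convex minimization to high accuracy is known to require exponentially many queries, even with subgradients (Basu et al. 2025). Kerger (2026) gives stronger mixed-integer bounds for function values. These results concern accuracies finer than the loss from rounding. Our lower bound applies to errors that exceed this loss by an unbounded factor, and it fails when gradients are available.

Finally, a rounded convex function is approximately convex. Applegate and Kannan (1991), Belloni et al. (2015), and Zhang et al. (2017) analyze random walks for such functions, and §6 adapts their approach. Singer and Vondrák (2015) and Risteski and Li (2016) prove lower bounds by letting an erroneous oracle conceal a random direction. We borrow that device. Our oracle makes no errors, however, so the concealment must be built into an exactly convex, smooth function.

To our knowledge, neither the minimax gap for smooth convex objectives observed on the lattice nor its relation to local optimality was previously known.

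## 3. The Quality of a Local Minimizer

Let $N\ge1$ be an integer, $\Phi=[-N,N]^d$, and $\Theta=\Phi\cap\mathbb Z^d$. The problem is to minimize $g(x)=\mathrm E[G(x)]$ over $\Theta$, where $G(x)$ is the output of one replication at $x$. Write

$$
\operatorname{gap}(x)=g(x)-\min_{y\in\Theta}g(y).
$$

Let $\mathcal S(\mu,\beta)$ be the set of differentiable functions $g:\mathbb R^d\to\mathbb R$ such that, for all $x$ and $y$,

$$
\frac\mu2\|y-x\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\frac\beta2\|y-x\|^2 . \tag{2}
$$

The norm is Euclidean. Fix $0\le\mu<\beta$, $\sigma\ge0$, and $L\ge3\beta N\sqrt d$.

**Assumption 1.** *The objective $g$ belongs to $\mathcal S(\mu,\beta)$, and $\|\nabla g\|\le L$ on $\Phi$.*

**Assumption 2.** *Replications are independent, are identically distributed at each solution, and have variance at most $\sigma^2$.*

The gradient bound holds automatically if $g$ has a stationary point in $\Phi$.

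An *algorithm with budget $n$* takes at most $n$ replications at adaptively chosen points of $\Theta$ and returns some $X\in\Theta$. It may randomize, it knows all the parameters, and its computation is unrestricted. Define

$$
R_n=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathrm E[\operatorname{gap}(X)],
$$

where the supremum is over problems satisfying Assumptions 1 and 2. We use the notation

$$
b=\beta-\mu,\qquad \tau=\frac b8,\qquad m=\min\Big\{N,\ 1+\Big\lfloor\frac\tau\mu\Big\rfloor\Big\},\qquad \Lambda=\frac{dN(L+\sigma)}b,
$$

with $m=N$ and $\kappa=\infty$ if $\mu=0$. Then $\omega=\tau m-\mu m(m-1)/2$ and $\mu(m-1)\le\tau$. It follows that

$$
\frac{bm}{16}\le\omega\le\frac{bm}8,\qquad \frac19\min\{\kappa,N\}\le m\le\min\{\kappa,N\}. \tag{3}
$$

**Theorem 1.** *If $g\in\mathcal S(\mu,\beta)$, then every local minimizer $z\in\Theta$ satisfies $\operatorname{gap}(z)\le16d\omega$.*

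**Proof.** Let $y\in\Theta$, $j_i=|y_i-z_i|$, and $s_i=\operatorname{sign}(y_i-z_i)$. If $j_i>0$, then $z+s_ie_i$ is feasible, so

$$
0\le g(z+s_ie_i)-g(z)\le s_i\partial_ig(z)+\beta/2 .
$$

The left inequality in (2) now gives

$$
g(z)-g(y)\le\sum_{i=1}^d\frac{\beta j_i-\mu j_i^2}2=\sum_{i=1}^d\sum_{l=0}^{j_i-1}(4\tau-\mu l)\le d\sum_{l=0}^{4N-1}(4\tau-\mu l)^+ .
$$

The four terms with $4j\le l\le4j+3$ add up to at most $16(\tau-\mu j)^+$. Summing over $j$ completes the proof. □

**Remarks.** 1. Suppose that the allocation rule of COMPASS simulates each new solution and gives every visited solution infinitely many replications. By Theorem 1 of Hong and Nelson (2006), its sample best is almost surely a local minimizer at all but finitely many iterations. Its gap is therefore eventually at most $16d\omega$. We make no claim about how long this takes.

2\. The constant 16 cannot be reduced. Let $\theta=\beta-b/d$ and
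$$
g(x)=\frac\beta2\|x\|^2-\frac b{2d}\langle\mathbf 1,x\rangle^2-\frac\theta2\langle\mathbf 1,x\rangle .
$$
Then $g\in\mathcal S(\mu,\beta)$, the origin is a local minimizer, and $g(j\mathbf 1)=d(\mu j^2-\theta j)/2$. Take $j=\lfloor\kappa/2\rfloor\le N$ and let $d,\kappa\to\infty$. The gap of the origin is asymptotic to $\beta\kappa d/8\sim16d\omega$.

## 4. Lower Bounds for All Algorithms

**Theorem 2.** *Let $j\in\{1,\dots,N\}$ and $t>0$. For every algorithm with budget $n$, there is a noise-free problem satisfying Assumption 1 on which*

$$
\operatorname{gap}(X)\ge d\Big[\tau j-\frac{\mu j(j-1)}2\Big]-btj^2 \tag{4}
$$

*with probability at least $1-(n+1)e^{-t}$. Consequently, $R_n\ge(1-o(1))d\omega$ along any sequence of parameters with $n\ge2$ and $m\ln n/d\to0$.*

**Remarks.** 1. The observations are exact, so no allocation rule or variance reduction technique affects the bound. The proof also allows the algorithm to simulate integer points outside $\Theta$.

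2\. The bound is informative only in high dimensions. For example, take $d=5{,}000$, $N=10$, $\mu=0$, and $n=10^6$. Then (4) gives a gap above $4{,}400\beta$ with probability at least 0.99. Rounding a continuous optimum would lose at most $625\beta$.

The proof rests on the following lemma. It lowers a function substantially at a distant point, and yet is very unlikely to change its value at any given integer point.

**Lemma 1.** *Let $0<\delta\le b/2$, $g_0\in\mathcal S(\mu+\delta,\beta-\delta)$, $c\in\mathbb R^d$, and $M,t>0$. Put*

$$
\rho=t\Big(M+\frac14\Big)^2\frac{b(b-\delta)}\delta .
$$

*There are functions $g_u\in\mathcal S(\mu,\beta)$, indexed by $u\in\{-1,1\}^d$, with the following properties.*

*(a) For every $u$,*

$$
g_u(c+Mu)\le g_0(c)+M\langle\nabla g_0(c),u\rangle-d\Big(\frac{\delta M}4-\frac{\mu M^2}2\Big)+\rho .
$$

*(b) For $z\in\mathbb Z^d$, let*

$$
a_z=\frac\delta4(z-c)+M\big[\nabla g_0(z)-\nabla g_0(c)-\mu(z-c)\big].
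$$

*If $\langle u,a_z\rangle\le\sqrt{2t}\,\|a_z\|$, then $g_u(z)=g_0(z)$ and $\nabla g_u(z)=\nabla g_0(z)-\delta u/4$.*

*(c) If $u$ is uniformly distributed, then $\mathrm P\{g_u(z)\ne g_0(z)\}\le e^{-t}$ for every $z\in\mathbb Z^d$.*

**Proof of Theorem 2.** Apply Lemma 1 with

$$
\delta=\frac b2,\qquad c=\frac12\mathbf 1,\qquad M=j-\frac12,\qquad g_0(x)=\frac{\beta+\mu}4\|x-c\|^2 .
$$

Then $\delta/4=\tau$ and $\rho\le btj^2$.

We first check Assumption 1. Here $a_z$ is a positive multiple of $z-c$, so part (b) applies at the integer point $z=c-u/2$. It gives

$$
\|\nabla g_u(z)\|=\Big(\frac{\beta+\mu}4+\tau\Big)\sqrt d\le\frac{\beta\sqrt d}2 .
$$

Every point of $\Phi$ is within $(N+1)\sqrt d$ of $z$, and $\nabla g_u$ is $\beta$-Lipschitz. Hence $\|\nabla g_u\|\le3\beta N\sqrt d\le L$ on $\Phi$.

The point $y=c+Mu$ has coordinates in $\{j,1-j\}$, so $y\in\Theta$. By part (a),

$$
g_u(y)\le-d(\tau M-\mu M^2/2)+btj^2 .
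$$

Every integer point $z$ satisfies $\|z-c\|^2\ge d/4$, and so $g_0(z)\ge d(\tau/2+\mu/8)$. Subtracting shows that $g_0(z)-g_u(y)$ is at least the right side of (4).

Now fix the internal randomness of the algorithm and run it with exact values of $g_0$. Its queries and its answer form a set of at most $n+1$ integer points that does not depend on $u$. By part (c), $g_u=g_0$ on this set with probability at least $1-(n+1)e^{-t}$. On that event, induction over the queries shows that the algorithm behaves identically on $g_u$, and (4) holds. Averaging over the internal randomness, we find a fixed $u$ for which (4) has the stated probability.

For the last assertion, take $j=m$ and $t=(d\ln n/m)^{1/2}$. Then $t/\ln n\to\infty$, so $(n+1)e^{-t}\to0$. By (3), the right side of (4) is at least $d\omega(1-16tm/d)$, and $tm/d\to0$. □

Theorem 2 is a worst-case statement. The next result limits what can be certified on a given problem, however benign that problem is.

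**Theorem 3.** *Let $0<\delta\le b/2$ and $g_0\in\mathcal S(\mu+\delta,\beta-\delta)$. Let $j$ be a positive integer, and let $z\in\Theta$ satisfy $\|z\|_\infty\le N-j$. For every set $\mathcal V$ of $n$ integer points containing $z$, there is a $g\in\mathcal S(\mu,\beta)$ that equals $g_0$ on $\mathcal V$ and satisfies*

$$
g(z)-\min_\Theta g\ \ge\ d\Big(\frac{\delta j}4-\frac{\mu j^2}2\Big)-\Big(j+\frac14\Big)^2\frac{b^2}\delta\ln(3n).
$$

**Proof.** Apply Lemma 1 with $c=z$, $M=j$, and $t=\ln(3n)$. With probability at least $2/3$, $g_u=g_0$ on $\mathcal V$. By symmetry, $\langle\nabla g_0(z),u\rangle\le0$ with probability at least $1/2$. Choose a $u$ for which both hold, and use part (a). □

For example, take $\delta=b/4$ and $j=\lfloor\kappa/16\rfloor$. If $\kappa\to\infty$ and $\kappa\ln(3n)=o(d)$, the bound is $(1-o(1))\beta\kappa d/512$. This holds even when $z$ is the global minimizer of $g_0$. Checking the $2d$ neighbors of that minimizer already certifies a gap of $(1+o(1))\beta\kappa d/8$. No collection of $\exp(o(d/\kappa))$ further values improves this certificate by more than a factor of $64+o(1)$.

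## 5. An Algorithm That Attains the Bound

For $x\in\Phi$, define $c(x)$ by $c_i(x)=\min\{\lfloor x_i\rfloor,N-1\}+\frac12$. This is the center of a unit cube that contains $x$ and has its vertices in $\Theta$. Let $\operatorname{rnd}(x)$ be the random vertex of this cube that has independent coordinates and mean $x$.

**Algorithm 1 (Midpoint SPSA with Shrinkage)**

*Step 0.* Set $K=\lfloor n/2\rfloor$, $\gamma=(\tau/N-\mu)^+$, $V=2d(L+\sigma)$, and $\eta=N\sqrt d/(V\sqrt K)$. Let $x_1=0$.

*Step 1.* For $k=1,\dots,K$, draw $\xi_k$ uniformly from $\{-1,1\}^d$. Take one observation $G_k^\pm$ at each of the solutions $c(x_k)\pm\xi_k/2$, and set
$$
v_k=(G_k^+-G_k^-)\xi_k+\gamma x_k .
$$
Let $x_{k+1}$ be the Euclidean projection of $x_k-\eta v_k$ onto $\Phi$.

*Step 2.* Draw $J$ uniformly from $\{1,\dots,K\}$ and return $X=\operatorname{rnd}(x_J)$.

**Theorem 4.** *If Assumptions 1 and 2 hold and $n\ge2$, then Algorithm 1 satisfies*

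$$
\mathrm E[\operatorname{gap}(X)]\le d\Big(\omega+\frac b2\Big)+\frac{4d^{3/2}N(L+\sigma)}{\sqrt n}.
$$

*In particular, $R_n\le d(\omega+b)$ whenever $n\ge64\Lambda^2$.*

We need one lemma. It shows that the mean search direction satisfies a subgradient inequality up to an additive error.

**Lemma 2.** *Let $g\in\mathcal S(\mu,\beta)$, $x\in\Phi$, and $y\in\Theta$. Let $\xi$ be uniform on $\{-1,1\}^d$, and put $Z=c(x)+\xi/2$ and $D(x)=2\mathrm E[g(Z)\xi]$. Then*

$$
\mathrm E[g(\operatorname{rnd}(x))]-g(y)\le\langle\mathrm E[\nabla g(Z)],x-y\rangle+\frac{bd}4, \tag{5}
$$

$$
\mathrm E[g(\operatorname{rnd}(x))]-g(y)\le\langle D(x)+\gamma x,\ x-y\rangle+d\Big(\omega+\frac b2\Big). \tag{6}
$$

**Proof of Theorem 4.** Let $y$ minimize $g$ over $\Theta$. Given the past, $v_k$ has mean $D(x_k)+\gamma x_k$. The two simulated solutions are $\sqrt d$ apart, so $\mathrm E(G_k^+-G_k^-)^2\le L^2d+2\sigma^2$. Also $\|\gamma x_k\|\le\tau\sqrt d\le L$. Therefore

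$$
(\mathrm E\|v_k\|^2)^{1/2}\le dL+\sqrt{2d}\,\sigma+L\le V .
$$

We now use the standard argument for projected stochastic approximation (Nemirovski et al. 2009). Projection does not increase the distance to $y$, so

$$
\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\eta\langle v_k,x_k-y\rangle+\eta^2\|v_k\|^2 .
$$

Taking expectations and summing gives

$$
\frac1K\sum_{k=1}^K\mathrm E\langle D(x_k)+\gamma x_k,\ x_k-y\rangle\le\frac{N^2d}{2\eta K}+\frac{\eta V^2}2=\frac{N\sqrt d\,V}{\sqrt K}.
$$

The first claim follows from (6) and $K\ge n/4$. If $n\ge64\Lambda^2$, the last term in that claim is at most $b\sqrt d/2\le bd/2$. □

**Remark.** Suppose that the simulation also supplied an unbiased estimate of the gradient at integer points, with second moment at most $V^2$. Use this estimate at $c(x_k)+\xi_k/2$ as $v_k$, and use (5) in place of (6). The expected gap is then at most $bd$ once $n\ge64\Lambda^2$. With function values alone, the same guarantee requires $e^{\Omega(d)}$ observations whenever $m\ge32$: take $j=32$ and $t=d/2048$ in Theorem 2. Gradient estimators can thus save an exponential amount of simulation on the lattice.

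## 6. The Minimax Gap as a Function of the Budget

When both $\kappa$ and $N$ are much larger than $d/\ln n$, the guarantee of local optimality can be beaten. Define $\bar g(x)=\mathrm E[g(\operatorname{rnd}(x))]$. Each coordinate of $\operatorname{rnd}(x)$ has variance at most $1/4$, so (2) gives

$$
0\le\bar g(x)-g(x)\le\beta d/8,\qquad x\in\Phi. \tag{7}
$$

We apply simulated annealing to $\bar g$ on a fine grid. As in Alrefaei and Andradóttir (1999), the temperature is constant. All simulations are still run at integer points.

**Algorithm 2 (Annealing with Random Rounding)**

*Step 0.* Set $T=\beta d/\ln n$, $h=1/\lceil2NL^2/\beta^2\rceil$, $K=\lfloor n^{1/3}\rfloor$, and $r=\lfloor n/(K+1)\rfloor$. Let $\Gamma=\Phi\cap h\mathbb Z^d$, and start at $x=0$. The first time a point $x\in\Gamma$ is encountered, simulate $r$ independent copies of $\operatorname{rnd}(x)$ once each and store the average $\hat g(x)$.

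*Step 1.* Repeat the following $K$ times. With probability $1/2$, do nothing. Otherwise choose $x'$ uniformly from the $2d$ points $x\pm he_i$. If $x'\in\Gamma$, move there with probability $\min\{1,e^{(\hat g(x)-\hat g(x'))/T}\}$.

*Step 2.* Return $X=\operatorname{rnd}(\hat x)$, where $\hat x$ has the smallest stored average.

**Theorem 5.** *There is a universal constant $C_0$ such that, if Assumptions 1 and 2 hold and $\Lambda^{C_0}\le n\le e^d$, then Algorithm 2 satisfies $\mathrm E[\operatorname{gap}(X)]\le7\beta d^2/\ln n$.*

Following Zhang et al. (2017), we bound the time to leave the set of poor solutions, which is easier than bounding a mixing time. An *edge* is an unordered pair of points of $\Gamma$ at distance $h$.

**Lemma 3.** *Suppose that Assumption 1 holds, $hL\le T$, and $2NhL^2\le T^2$. Let $y\in\Gamma$, $w=e^{-g/T}$, and $B=\{x\in\Gamma:g(x)\ge g(y)+6dT\}$. Every $\varphi:\Gamma\to\mathbb R$ that vanishes outside $B$ satisfies*

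$$
\sum_{\text{edges }\{x,x'\}}\min\{w(x),w(x')\}\,[\varphi(x)-\varphi(x')]^2\ \ge\ \frac{dh^2}{144N^2}\sum_{x\in\Gamma}w(x)\varphi(x)^2 .
$$

**Proof of Theorem 5.** Let $y$ minimize $g$ over $\Theta\subset\Gamma$. Because $T\ge\beta$, the hypotheses of Lemma 3 hold. Note also that $\Lambda\ge3$, that $d$, $N$, $L/\beta$, and $\sigma/\beta$ are at most $\Lambda$, and that $1/h\le3\Lambda^3$.

Let $E_1$ be the event that some stored average differs from $\bar g$ by more than $\beta d/16$. At most $K+1$ averages are computed. Each uses $r$ fresh observations with variance at most $L^2d+\sigma^2$. By Chebyshev's inequality,

$$
\mathrm P(E_1)\le256\Lambda^2(K+1)/r=O(\Lambda^2n^{-1/3}). \tag{8}
$$

For the analysis, generate $\hat g(x)$ in advance for every $x\in\Gamma$. Let $\tilde g(x)$ be its projection onto the interval $[\bar g(x)-\beta d/16,\ \bar g(x)+\beta d/16]$. Run a second walk that uses $\tilde g$, with the same proposals and acceptance variables. The two walks coincide outside $E_1$.

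Given the averages, the second walk is a Markov chain. Its kernel $Q$ is reversible with respect to the weights $\pi=e^{-\tilde g/T}$, and on each edge

$$
\pi(x)Q(x,x')=\frac{\min\{\pi(x),\pi(x')\}}{4d}.
$$

By (7), $\tilde g-g$ takes values in an interval of length $\beta d/4$. Hence the largest and smallest values of $\pi/w$ differ by a factor of at most $e^{\beta d/(4T)}=n^{1/4}$. Comparing weights in Lemma 3, as in Holley and Stroock (1987), we obtain

$$
\langle\varphi,(I-Q)\varphi\rangle_\pi\ge\lambda\langle\varphi,\varphi\rangle_\pi,\qquad\lambda=\frac{h^2}{576N^2n^{1/4}},
$$

for every $\varphi$ that vanishes outside $B$.

The chain holds with probability at least $1/2$, so $Q$ is positive semidefinite. Its restriction $Q_B$ to $B$ therefore has norm at most $1-\lambda$ in $\ell^2(\pi)$. Let $E_2$ be the event that the second walk is in $B$ at all times $0,\dots,K$. This event is empty if $0\notin B$. Otherwise its conditional probability is

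$$
(Q_B^K\mathbf 1)(0)\le e^{-\lambda K}\big(\pi(B)/\pi(0)\big)^{1/2}. \tag{9}
$$

For a universal constant $C$, we have $\lambda K\ge n^{1/12}\Lambda^{-C}$ and

$$
\ln\frac{\pi(B)}{\pi(0)}\le d\ln\Big(1+\frac{2N}h\Big)+\frac{LN\sqrt d+\beta d/4}T\le\Lambda^C .
$$

If $C_0$ is large enough, (8) and (9) therefore give $\mathrm P(E_1\cup E_2)\le1/(4\Lambda)$.

Outside $E_1\cup E_2$, the algorithm visits some $x\notin B$. Then

$$
\bar g(\hat x)\le\bar g(x)+\frac{\beta d}8\le g(y)+6dT+\frac{\beta d}4 .
$$

On $E_1\cup E_2$, the gap is still at most $2LN\sqrt d\le2\beta\Lambda$. The expected gap is thus at most $6dT+\beta d/4+\beta/2\le7dT$. □

Combining the upper and lower bounds gives the main result.

**Theorem 6.** *Consider problems satisfying Assumptions 1 and 2.*

*(a) Along any sequence of parameters with $n\ge64\Lambda^2$, $\min\{\kappa,N\}\to\infty$, and $\min\{\kappa,N\}\ln n=o(d)$,*

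$$
R_n=(1+o(1))\,d\omega .
$$

*(b) There is a universal constant $C_1$ such that, whenever $\Lambda^{C_1}\le n\le e^{d/64}$,*

$$
2^{-13}\ \le\ \frac{R_n}{(\beta-\mu)\,d\,\min\{\kappa,\ N,\ d/\ln n\}}\ \le\ 8 .
$$

**Proof.** (a) Theorem 2 gives the lower bound. Theorem 4 and (3) give $R_n\le d\omega(1+16/m)$, and $m\to\infty$.

(b) Take $C_1=\max\{C_0,6\}$, so that $n\ge64\Lambda^2$. For the lower bound, use Theorem 2 with

$$
t=2\ln n,\qquad j=\min\Big\{m,\Big\lfloor\frac d{64\ln n}\Big\rfloor\Big\}\ge1 .
$$

Because $\mu(j-1)\le\tau$, the right side of (4) is at least $bdj/16-bdj/32$. The probability of (4) is at least $1/2$, so $R_n\ge bdj/64$. By (3), $j\ge\min\{\kappa,N,d/\ln n\}/128$.

For the upper bound, Theorem 4 and (3) give $R_n\le2bd\min\{\kappa,N\}$. If $d/\ln n<\min\{\kappa,N\}$, then $\kappa>64$, so $7\beta\le8b$. Theorem 5 then gives $R_n\le8bd^2/\ln n$. □

## 7. Conclusions

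For smooth convex objectives on a box, we have determined the minimax optimality gap up to universal constants, for budgets from polynomial to exponential size. We have also found its leading constant when $1\ll\min\{\kappa,N\}\ll d/\ln n$.

When $\min\{\kappa,N\}\ll d/\ln n$, any local minimizer comes within a factor of $16+o(1)$ of the best possible guarantee. This supports the target chosen by Hong and Nelson (2006) on grounds of solution quality as well as cost. A larger improvement in this regime requires more structure, such as $L^\natural$-convexity, or more information, such as gradients or simulations at fractional solutions.

Several questions remain. We have not determined the leading constant when $\min\{\kappa,N\}$ is bounded, or when it is at least of order $d/\ln n$. The polynomial budget of Algorithm 2 has not been optimized. General linear constraints are also not covered, because they can block the coordinate moves used in Theorem 1.

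## Appendix

We use two standard facts.

- A closed proper convex function is finite and differentiable with a $b$-Lipschitz gradient if and only if its conjugate is $(1/b)$-strongly convex (Rockafellar and Wets 1998, Proposition 12.60).
- For $\ell>0$, the class $\mathcal S(0,\ell)$ consists of the convex functions with $\ell$-Lipschitz gradient. Each such $f$ satisfies the following inequality (Nesterov 2004, Theorem 2.1.5):

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2\ell}\|\nabla f(y)-\nabla f(x)\|^2 . \tag{10}
$$

**Proof of Lemma 1.** The statement is unchanged if the same affine function is added to $g_0$ and to every $g_u$. We may therefore assume that $g_0(c)=0$ and $\nabla g_0(c)=0$.

Let $p$ be the function of period one with $p(s)=s-2s|s|$ for $|s|\le1/2$, a rescaled Euler spline. It is differentiable, and $p'$ is 4-Lipschitz. At every integer, $p=0$ and $p'=1$. Fix $u$, put $y=c+Mu$, and define

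$$
\begin{aligned}
f_0(x)&=g_0(x)-\frac\mu2\|x-c\|^2,\\
f_1(x)&=f_0(x)-\frac\delta4\sum_{i=1}^du_i\,p(x_i),\\
f_2(x)&=\rho-\frac\delta4\langle u,x-c\rangle+\frac b2\|x-y\|^2 .
\end{aligned}
$$

Then $f_0\in\mathcal S(\delta,b-\delta)$. The periodic term has a $\delta$-Lipschitz gradient, so $f_1\in\mathcal S(0,b)$. Clearly $f_2\in\mathcal S(0,b)$.

Let $f$ be the supremum of all affine functions that lie below both $f_1$ and $f_2$. Equivalently, $f$ is the conjugate of $\max\{f_1^*,f_2^*\}$. Both $f_1^*$ and $f_2^*$ are $(1/b)$-strongly convex. They are finite because $f_1$ and $f_2$ grow quadratically. Their maximum has the same two properties, so $f\in\mathcal S(0,b)$. Set

$$
g_u(x)=f(x)+\frac\mu2\|x-c\|^2 .
$$

Then $g_u\in\mathcal S(\mu,\beta)$, and part (a) follows from $f(y)\le f_2(y)$.

For part (b), fix $z\in\mathbb Z^d$, and write $w=z-c$ and $s=\nabla f_0(z)$. Then $a_z=\delta w/4+Ms$. The function $f_0$ has value zero and gradient zero at $c$. Strong convexity and (10) therefore give

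$$
\delta\|w\|\le\|s\|,\qquad\langle s,w\rangle-f_0(z)\ge\frac{\|s\|^2}{2(b-\delta)} . \tag{11}
$$

In particular, $\|a_z\|\le(M+\frac14)\|s\|$.

The tangent plane of $f_1$ at $z$ is

$$
A(x)=f_0(z)+\langle s-\delta u/4,\ x-z\rangle .
$$

It lies below $f_1$ by convexity. We show that it also lies below $f_2$. With $v=x-y$, we have $x-z=v+Mu-w$, and so

$$
f_2(x)-A(x)=\rho-\langle u,a_z\rangle+\Big[\frac b2\|v\|^2-\langle s,v\rangle\Big]+\big[\langle s,w\rangle-f_0(z)\big].
$$

The first bracket is at least $-\|s\|^2/(2b)$. By (11) and the hypothesis of part (b),

$$
f_2(x)-A(x)\ge\rho-\sqrt{2t}\Big(M+\frac14\Big)\|s\|+\frac{\delta\|s\|^2}{2b(b-\delta)} .
$$

The right side is a quadratic in $\|s\|$ whose minimum is zero, by the choice of $\rho$. Hence $A\le f\le f_1$ everywhere, with equality at $z$. It follows that $f(z)=f_0(z)$ and $\nabla f(z)=s-\delta u/4$, which proves part (b).

Finally, $a_z$ does not depend on $u$. Hoeffding's inequality gives $\mathrm P\{\langle u,a_z\rangle>\sqrt{2t}\,\|a_z\|\}\le e^{-t}$, which proves part (c). □

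**Proof of Lemma 2.** Write $c=c(x)$, and let $X=\operatorname{rnd}(x)$ be independent of $Z$. Apply (2) at $Z$, using the upper bound for $X$ and the lower bound for $y$:

$$
g(X)-g(y)\le\langle\nabla g(Z),X-y\rangle+\frac\beta2\|X-Z\|^2-\frac\mu2\|y-Z\|^2 .
$$

Let $j_i=|y_i-c_i|-\frac12$, which is a nonnegative integer. Then $\mathrm E(X_i-Z_i)^2=\frac12$ and $\mathrm E(y_i-Z_i)^2=j_i(j_i+1)+\frac12$. Therefore

$$
\mathrm E[g(X)]-g(y)\le\langle\mathrm E[\nabla g(Z)],x-y\rangle+\frac{bd}4-\frac\mu2\sum_{i=1}^dj_i(j_i+1). \tag{12}
$$

This implies (5).

Let $\phi:[0,1]\to\mathbb R$ be the restriction of $g$ to an edge of the cube in direction $e_i$. Its derivative is Lipschitz, and $\mu\le\phi''\le\beta$ almost everywhere. The classical error formula for the trapezoidal rule gives

$$
\Big|\phi(1)-\phi(0)-\frac{\phi'(0)+\phi'(1)}2\Big|=\Big|\int_0^1\Big(\frac12-s\Big)\Big(\phi''(s)-\frac{\beta+\mu}2\Big)ds\Big|\le\frac b8 .
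$$

Averaging over all edges in this direction yields $|D_i(x)-\mathrm E[\partial_ig(Z)]|\le\tau$. Because $2\tau=b/4$, inequality (6) follows from (12) once we show that, for each $i$,

$$
\tau|y_i-x_i|+\gamma x_i(y_i-x_i)-\frac\mu2j_i(j_i+1)\le\omega+2\tau . \tag{13}
$$

By symmetry, assume that $y_i>c_i$, and write $j=j_i$. Then $j\le y_i-x_i\le j+1$ and $x_i\le N-j$. Since $\gamma N\le\tau$,

$$
\gamma x_i(y_i-x_i)=\gamma x_ij+\gamma x_i(y_i-x_i-j)\le\gamma(N-j)j+\tau .
$$

The left side of (13) is thus at most $2\tau+H$, where

$$
H=\tau j+\gamma(N-j)j-\frac\mu2j(j+1).
$$

If $\gamma=0$, then $\tau\le\mu N$, and $H=\sum_{l=1}^j(\tau-\mu l)\le\omega$. If $\gamma>0$, then $\tau=(\gamma+\mu)N$, and

$$
H\le(2\gamma+\mu)\Big(Nj-\frac{j^2}2\Big)\le(2\gamma+\mu)\frac{N^2}2=\tau N-\frac{\mu N^2}2\le\omega .
$$

This proves (13). □

**Proof of Lemma 3.** We construct a flow directed toward $y$. Let $\nu_i(x)=|x_i-y_i|/h$, an integer between $0$ and $2N/h$. The endpoints of an edge in direction $e_i$ can be labeled so that $\nu_i(x)=\nu_i(x')+1$. Send $q(x,x')=\nu_i(x)w(x)$ units of flow from $x$ to $x'$.

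Fix $x$, and put $\theta_i=h\,\partial_ig(x)/T$ and $s_i=\operatorname{sign}(x_i-y_i)$. Then $\|\theta\|\le hL/T\le1$. By convexity, $w(x\pm he_i)\le w(x)e^{\mp\theta_i}$. Consider the net outflow from $x$ along direction $e_i$, divided by $w(x)$.

- If $\nu_i>0$, it is at least $\nu_i-(\nu_i+1)e^{-s_i\theta_i}$.
- If $\nu_i=0$, it is at least $-e^{\theta_i}-e^{-\theta_i}$.

A missing neighbor at the boundary of $\Gamma$ only reduces the inflow. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, both expressions are at least $\nu_is_i\theta_i-\nu_i\theta_i^2-4$. Moreover,

$$
\sum_i\nu_is_i\theta_i=\frac{\langle\nabla g(x),x-y\rangle}T\ge\frac{g(x)-g(y)}T,\qquad\sum_i\nu_i\theta_i^2\le\frac{2NhL^2}{T^2}\le1 .
$$

The total net outflow from any $x\in B$ is therefore at least $(6d-1-4d)w(x)\ge d\,w(x)$.

Let $W=\sum_xw(x)\varphi(x)^2$, and let $\mathcal E$ be the left side of the inequality in the lemma. Multiplying the net outflow by $\varphi(x)^2$ and summing over $x$ gives

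$$
dW\le\sum_{\text{edges}}q(x,x')\,[\varphi(x)^2-\varphi(x')^2].
$$

Because $hL\le T$, the values of $w$ at the two ends of an edge differ by a factor of at most $e$. Hence $q(x,x')\le(6N/h)\min\{w(x),w(x')\}$. Each point lies on at most $2d$ edges, so

$$
\sum_{\text{edges}}\min\{w(x),w(x')\}\,[\varphi(x)+\varphi(x')]^2\le4dW .
$$

The Cauchy–Schwarz inequality now gives $dW\le(6N/h)(4dW\mathcal E)^{1/2}$. Rearranging proves the lemma. □
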